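# REPETITIVE PLAY WITH UNKNOWN DISTRIBUTIONS AGAINST AN OPPONENT WHO SEES THE OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Van Ryzin [16] studied a finite statistical game that is played many times. At stage $k$ Nature picks a state $\theta_k$, an observation $X_k$ is drawn from an unknown distribution $P_{\theta_k}$, and the statistician acts and is then told $\theta_k$. Van Ryzin's procedure estimates the distributions from the past and plays Bayes against the empirical distribution $p_{k-1}$ of the past states. For state sequences fixed in advance, he proved that the average loss $W_N$ approaches the Bayes envelope $\phi(p_N)$. This holds for non-degenerate discrete distributions and, with kernel estimates, for a.e. continuous densities. The procedure omits the random perturbation introduced by Hannan [8], and [16] closes by observing that sampling error does the work of that perturbation.

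A perturbation can be redrawn in private at each stage, and it then protects against an adaptive opponent as well [9]. Sampling error is part of the record of play. We ask whether it still protects the statistician *when Nature reads the record*. Nature must still choose $\theta_k$ before $X_k$ is drawn, and cannot alter the distributions.

The answer is no in the discrete case, except in trivial games, and yes in the continuous case. Atoms are not the cause of the difference. The discrete procedure is an empirical risk minimizer (ERM), and its failure is shared by ERMs under continuous distributions.

Sections 2 and 3 give notation and the procedures, and Section 4 gives lemmas. In Section 5 we prove a finite-sample lower bound for every ERM, with any treatment of ties, over a class of rules whose envelope has a corner. Its leading term is larger for *simpler* classes. For a class with uniform sampling error $O(N^{-1/2})$, such as a Vapnik–Chervonenkis (VC) class, an ERM withstands an adaptive Nature if and only if the envelope has no corner. Van Ryzin's discrete procedure does so if and only if the envelope is affine.

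Section 6 measures the failure for two states, zero-one loss, $P_1=P_2$ arbitrary, and a class containing both constant rules. If the VC dimension is $v$, Nature can force a limiting regret of $c/v$ per play, and this order is attained. For every such class, of any size, Nature can force a regret of $cN^{-1/3}$ per play against the best rule in hindsight, and this is attained up to a logarithm. For thresholds, uniform observations and nonrandomized ties, the worst limiting regret is exactly half the Golomb–Dickman constant, $0.3121\ldots$.

Section 7 shows that Van Ryzin's kernel procedure needs no change. Under his assumptions, $W_N-\phi(p_N)\to0$ almost surely, uniformly over adaptive strategies of Nature. For convergence in mean, his bandwidth condition $kh_k^{4q}\to\infty$ in dimension $q$ can be weakened to $kh_k^q\to\infty$. For periodic $\beta$-Hölder densities bounded away from zero, suitable kernels and bandwidths give the rate $N^{-\beta/(2\beta+q)}$ against an adaptive Nature, without randomization.

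The closest earlier results are the following. For known distributions, the sufficiency of a differentiable envelope is classical (see Samuel [13]), and almost sure results were given by Jílovec [10]. The model now goes by the name of supervised online label shift [1], and it is a case of smoothed online learning with an unknown base measure. In that setting Block, Rakhlin and Shetty [3] showed that ERM succeeds when the model is well specified. Chen and Yu [6] built a particular regression problem, smooth in a weaker sense, in which it fails. For VC classes and arbitrary labels, regret $(v/N)^{1/2}$ per play is attained, up to logarithms, by the covering procedure of Blanchard [2]. For i.i.d. observations it is also attained by the freshly perturbed ERM of Buzaglo and Hazan [5].

It is also well known that unperturbed play fails when there are no observations. Our lower bounds apply to every class and every family of distributions satisfying the conditions above, and Section 6 shows that the perturbation in [5] cannot be dropped for any class containing the constants. We know of no earlier result of this kind, nor of a guarantee for the kernel procedure against an adaptive Nature.

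**2. Preliminaries.** The states are $\theta=1,\dots,m$, the actions are $d=1,\dots,n$, and $0\le L(\theta,d)\le1$. Put $L_\theta^{dd'}=L(\theta,d)-L(\theta,d')$. We assume that these differences do not all vanish, and let $\delta$ be the least nonzero $|L_\theta^{dd'}|$. The distribution $P_\theta$ has density $f_\theta$ with respect to a measure $\mu$ on $\mathfrak X$. Square brackets around a statement denote its indicator.

A *rule* is a measurable map $t$ from $\mathfrak X$ to the actions. Write $\ell_t(\theta,x)=L(\theta,t(x))$, and let $r(t)$ be the vector with components $r_\theta(t)=E_\theta L(\theta,t(X))$. The *envelope* of a class $\mathcal T$ of rules is
$$\phi(\xi)=\inf_{t\in\mathcal T}(\xi,r(t)),\qquad \xi\in\mathbb R^m .$$
It is concave and positively homogeneous. For the class of all rules it is the Bayes envelope.

We say that $\phi$ has a *corner of size* $\kappa>0$ if there are priors $\xi$ and $\xi\pm2\eta$ such that $s\mapsto\phi(\xi+s\eta)$ has left derivative $\alpha+\kappa$ and right derivative $\alpha-\kappa$ at $0$, for some $\alpha$. Then
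$$\phi(\xi+s\eta)\le\phi(\xi)+\alpha s-\kappa|s|\quad\text{for all }s.\tag{2.1}$$
For instance, there is a corner whenever two rules with different risk vectors are both optimal in $\mathcal T$ for a prior with positive components.

Let $\mathcal F_{k-1}$ be the history before stage $k$, including any initial randomization by Nature. Given $\mathcal F_{k-1}$, the statistician draws a rule $t_k$ and Nature independently draws $\theta_k$. Then $X_k$ is drawn from $P_{\theta_k}$. Nature's strategy $\sigma$ may depend on the distributions and on the statistician's procedure. With $Z_k=(\theta_k,X_k)$, put
$$W_N=N^{-1}\sum_{k\le N}\ell_{t_k}(Z_k),\qquad S_N=\min_{t\in\mathcal T}\sum_{k\le N}\ell_t(Z_k),$$
$$R_N=E\{W_N-\phi(p_N)\},\qquad R_N^*=E\{W_N-S_N/N\}.$$
Thus $R_N$ is the regret used in [16], and $R_N^*$ is the regret against the best rule in hindsight. A procedure is *safe* if $\sup_\sigma E|W_N-\phi(p_N)|\to0$.

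We often use a device familiar from bandit problems ([11], Section 4.6). Suppose that each $Z_k$ is drawn from one of finitely many laws, selected on the basis of the past. We may generate in advance an independent i.i.d. *list* for each law, and let $Z_k$ be the first unused entry of the selected list. Given the lists, the data collected by any stage depend on Nature's strategy only through their order and the numbers of entries used.

**3. The sequential procedures.** An *ERM over* $\mathcal T$ is any procedure for which $t_k$ minimizes $\sum_{i<k}\ell_t(Z_i)$ over $\mathcal T$. Ties may be resolved in any way, possibly at random. For measurability, we assume when discussing ERMs that each member of $\mathcal T$ is a pointwise limit of a sequence from a fixed countable subclass $\mathcal T_0$.

For i.i.d. $Z_i$ whose states have prior $\xi$, let
$$\Delta_a=\sup_{t\in\mathcal T}\Big|\sum_{i\le a}\ell_t(Z_i)-a(\xi,r(t))\Big|,\qquad \rho_N=N^{1/2}+\sup_\xi E\Delta_N .$$
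For a finite class, $\rho_N=O(N^{1/2})$. For two actions and VC dimension $v\ge1$, we have $\rho_N\le C(vN)^{1/2}$ with $C$ absolute ([15], Sections 2.6 and 2.14).

Van Ryzin's procedure $\mathbf t^*$ uses functions $g_k(u,x)$. For each $x$ it takes $t_k(x)$ to be any minimizer in $d$ of $G_{k-1,d}(x)$, where
$$G_{kd}(x)=\sum_{i\le k}L(\theta_i,d)\,g_i(X_i,x).$$
For this procedure $\phi$ always denotes the Bayes envelope.

In the *discrete case*, $\mathfrak X$ is countable, $\mu$ is counting measure and $g_k(u,x)=[u=x]$. Then $\mathbf t^*$ is an ERM over all rules.

In the *continuous case*, the $f_\theta$ are a.e. continuous Lebesgue densities on $\mathbb R^q$ and
$$g_k(u,x)=h_k^{-q}K((x-u)/h_k).\tag{3.1}$$
As in [16], $h_k\downarrow0$, and $K$ is a bounded probability density with $\|u\|^qK(u)\to0$ as $\|u\|\to\infty$.

**4. Some lemmas.**

LEMMA 4.1. *For every prior, $\max_{a\le N}E\Delta_a\le\rho_N$ and $E\max_{a\le N}\Delta_a\le2\rho_N$. Under every strategy of Nature,*
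$$V^*=\max_{k\le N}\sup_{t\in\mathcal T}\Big|\sum_{i\le k}\ell_t(Z_i)-k(p_k,r(t))\Big|$$
*satisfies $EV^*\le2m\rho_N$. In particular, $|R_N-R_N^*|\le2m\rho_N/N$.*

PROOF. The $\Delta_a$ form a nonnegative submartingale. The Efron–Stein inequality gives $\operatorname{Var}\Delta_N\le N$, so $E\Delta_N^2\le\rho_N^2$. Doob's inequality completes the first assertion. For the second, use one list for each state and add the $m$ maxima. ∎

The next lemma is a form of the decomposition in [16], Lemma 4.1, that allows an adaptive Nature. Define
$$g_{k\theta}(x)=E_\theta g_k(X,x),\qquad \gamma_k=\max_\theta\int|g_{k\theta}-f_\theta|\,d\mu,\qquad\bar\gamma_N=N^{-1}\sum_{k\le N}\gamma_k,$$
$$M_{N\theta}(x)=\sum_{k\le N}[\theta_k=\theta]\{g_k(X_k,x)-g_{k\theta}(x)\},$$
$$b_k(x)=G_{k,t_k(x)}(x)-\min_dG_{kd}(x),\qquad B_N=N^{-1}\sum_{k\le N}\int b_k\,d\mu .$$
The set of near ties between $d$ and $d'$ is
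$$T_k^{dd'}=\{x:|G_{k-1,d}(x)-G_{k-1,d'}(x)|\le\sup|g_k|\}.$$

LEMMA 4.2. *Let each $g_k$ be bounded, possibly signed, with $\sup_{k,u}\int|g_k(u,x)|\,d\mu(x)<\infty$. For $\mathbf t^*$ and any strategy of Nature,*
$$|W_N-\phi(p_N)-B_N|\le|A_N|+2\bar\gamma_N+N^{-1}\sum_\theta\int|M_{N\theta}|\,d\mu,\tag{4.1}$$
*where $A_N$ is an average of uniformly bounded martingale differences. Moreover,*
$$0\le b_k(x)\le|g_k(X_k,x)|\sum_{d<d'}[L_{\theta_k}^{dd'}\ne0]\,[x\in T_k^{dd'}].\tag{4.2}$$

PROOF. Since $t_k(x)$ minimizes $G_{k-1,d}(x)$, summation gives
$$\sum_{k\le N}b_k(x)=\sum_{k\le N}L(\theta_k,t_k(x))g_k(X_k,x)-\min_dG_{Nd}(x).\tag{4.3}$$
Given $(\mathcal F_{k-1},\theta_k,t_k)$, the variable
$$\ell_{t_k}(Z_k)-\int L(\theta_k,t_k(x))g_k(X_k,x)\,d\mu(x)$$
has mean at most $\gamma_k$ in absolute value. Let $A_N$ be the average of these variables after centering. For every $d$,
$$\Big|G_{Nd}-N\sum_\theta p_{N\theta}L(\theta,d)f_\theta\Big|\le\sum_\theta|M_{N\theta}|+\sum_{k\le N}|g_{k\theta_k}-f_{\theta_k}|.$$
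Integrating (4.3) now gives (4.1).

For (4.2), let $d=t_k(x)$ and let $d'$ minimize $G_{kd'}(x)$. Then $b_k(x)$ is the sum of $G_{k-1,d}(x)-G_{k-1,d'}(x)\le0$ and $L_{\theta_k}^{dd'}g_k(X_k,x)$. It is therefore at most $|g_k(X_k,x)|$, and it can be positive only if both indicators for this pair equal one. ∎

LEMMA 4.3. *Let $S$ be the sum of $F$ over the points of a Poisson process with finite intensity $\nu$, where $|F|\le A$. Then, with $C$ absolute,*
$$\sup_zP\{|S-z|\le A\}\le CA\Big(\int F^2d\nu\Big)^{-1/2}.$$

PROOF. Esseen's inequality [7] bounds the left side by an absolute constant times $A\int_{|u|\le1/A}|Ee^{iuS}|\,du$. On this range,
$$|Ee^{iuS}|=\exp\Big\{-\int(1-\cos uF)\,d\nu\Big\}\le\exp\Big\{-\frac{u^2}3\int F^2d\nu\Big\}.\qquad∎$$

A Poisson variable with integer mean $a\ge1$ equals $a$ with probability at least $1/(3a^{1/2})$. So a probability bound for a sample of Poisson size holds for a sample of size $a$ after multiplication by $3a^{1/2}$.

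**5. Empirical risk minimization and the discrete case.**

THEOREM 5.1. *Suppose that the envelope of $\mathcal T$ has a corner of size $\kappa$. Against any ERM over $\mathcal T$, Nature has a strategy such that, for all $N\ge2$,*
$$\min(R_N,R_N^*)\ge2^{-24}\,\delta\kappa^3\,\frac N{\rho_N^2}-(2m+2)\frac{\rho_N}N .$$

Nature will choose a target at random and charge the statistician for missing it. The main step shows that the minimizers Nature could have produced by a given stage are too few to lie near most targets.

PROOF. Take $\xi,\eta,\alpha$ from (2.1), write $\rho=\rho_N$, and put
$$U(t)=(\eta,r(t))-\alpha,\qquad e(t)=(\xi,r(t))-\phi(\xi)\ge0 .$$
Since $\sum\eta_\theta=0$ and $|\eta_\theta|\le\xi_\theta/2$, we have $|(\eta,r(t))|\le\frac14$. Hence $\kappa\le\frac14$, $|U|\le\frac12$, and any two values of $U$ differ by at most $\frac12$. Let $Q$ and $Q_\pm$ be the laws of $Z$ under the priors $\xi$ and $\xi\pm\eta$. Then $Q_\pm\ge Q/2$, and
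$$Q_\pm\ell_t=\phi(\xi)+e(t)\pm\{U(t)+\alpha\}.\tag{5.1}$$

Nature first draws $u$ uniformly from $[-\kappa/4,\kappa/4]$. At stage $k$ it computes $\bar U_k=E\{U(t_k)\mid\mathcal F_{k-1}\}$ and puts $y_k=1$ if $\bar U_k\ge u$, and $y_k=-1$ otherwise. It draws $\theta_k$ from $\xi+y_k\eta$.

(i) *The cost of missing the target.* By (5.1), the conditional expected loss at stage $k$ is at least $\phi(\xi)+y_k(\alpha+u)+|\bar U_k-u|$. Put $\bar y=N^{-1}\sum_kE(y_k\mid u)$. Jensen's inequality and (2.1) give
$$E\{\phi(p_N)\mid u\}\le\phi(\xi+\bar y\eta)\le\phi(\xi)+\bar y(\alpha+u).$$
Therefore
$$NR_N\ge\sum_{k\le N}E|\bar U_k-u|.\tag{5.2}$$

(ii) *There are few minimizers.* Use lists $(Z_i^+)$ and $(Z_i^-)$ for $Q_+$ and $Q_-$, independent of $u$. Let $V$ be the sum over the two lists of $\max_{a\le N}\Delta_a$, so that $EV\le4\rho$. Enumerate $\mathcal T_0$. Let $t_{ab}$ be its first member minimizing the total loss on $Z_1^+,\dots,Z_a^+,Z_1^-,\dots,Z_b^-$. This rule also minimizes over $\mathcal T$. For $1\le a+b\le N$, (5.1) and (2.1) imply
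$$(a+b)\,e(t_{ab})+|a-b|\{\kappa-|U(t_{ab})|\}\le2V.\tag{5.3}$$

Fix $k$ with $N/2\le k<N$ and put $w=32\rho/\kappa\ge128\rho$. Let $J$ be the number of distinct rules $t_{ab}$ with $a+b=k$ and $|a-b|\le w$. We claim that
$$EJ\le16w^2/(\delta N).\tag{5.4}$$
If $w>N/4$, this follows from $J\le N$. Suppose that $w\le N/4$, and consider neighboring points $(a+1,b)$ and $(a,b+1)$ in the range defining $J$. Then $a+1$ and $b+1$ are at least $N/8$, and $a+b\ge N/4$. By (5.3), $Ee(t_{ab})\le4w/N$.

If $t_{a+1,b}\ne t_{ab}$, the new rule has strictly smaller loss on the added point. Otherwise the two rules would be tied on both samples, contrary to the use of a fixed enumeration. Thus
$$\delta\,[t_{a+1,b}\ne t_{ab}]\le\ell_{t_{ab}}(Z_{a+1}^+)-\ell_{t_{a+1,b}}(Z_{a+1}^+).$$
The first term on the right has mean $EQ_+\ell_{t_{ab}}$. For the second we use symmetry in $Z_1^+,\dots,Z_{a+1}^+$, as in the usual relation between stability and generalization [4]:
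$$E\ell_{t_{a+1,b}}(Z_{a+1}^+)=E\frac1{a+1}\sum_{i\le a+1}\ell_{t_{a+1,b}}(Z_i^+)\ge EQ_+\ell_{t_{a+1,b}}-\frac\rho{a+1}.$$
By (5.1), and by the same argument for the other list,
$$\delta P\{t_{a+1,b}\ne t_{ab}\}\le E\{e(t_{ab})+U(t_{ab})-U(t_{a+1,b})\}+8\rho/N,$$
$$\delta P\{t_{a,b+1}\ne t_{ab}\}\le E\{e(t_{ab})-U(t_{ab})+U(t_{a,b+1})\}+8\rho/N.$$
Adding gives
$$\delta P\{t_{a+1,b}\ne t_{a,b+1}\}\le E\{U(t_{a,b+1})-U(t_{a+1,b})\}+9w/N.$$
There are at most $w$ neighboring pairs, and the terms in $U$ telescope. Hence $\delta(EJ-1)\le\frac12+9w^2/N$. Since $w^2\ge N$, this proves (5.4).

(iii) *They miss most targets.* Let $\tilde t=t_{ab}$, where $a$ and $b$ are the numbers of entries actually used in the first $k$ stages. This rule is $\mathcal F_k$-measurable. The event $F=\{V\le8\rho\}$ has probability at least $\frac12$. On $F$, (5.3) shows that either $|U(\tilde t)|>\kappa/2$ or $\tilde t$ is one of the $J$ rules counted above. Those rules do not depend on $u$. So, on $F$,
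$$P\{|U(\tilde t)-u|>x\mid\text{lists}\}\ge1-4Jx/\kappa,\qquad0\le x\le\kappa/(4J).$$
Integration in $x$, the Schwarz inequality and (5.4) yield
$$E|U(\tilde t)-u|\ge\frac\kappa8E\frac{[F]}J\ge\frac{\kappa P(F)^2}{8EJ}\ge2^{-19}\delta\kappa^3\frac N{\rho^2}.\tag{5.5}$$

(iv) *Other choices among ties do not help.* Put $D_{k+1}=\ell_{t_{k+1}}-\ell_{\tilde t}$. Both rules attain $S_k$, so
$$\ell_{t_{k+1}}(Z_{k+1})-(S_{k+1}-S_k)\ge D_{k+1}^+(Z_{k+1}).$$
The left side is nonnegative at all other stages too. Since $Q_\pm\ge Q/2$,
$$2NR_N^*\ge\sum_{N/2\le k<N}EQD_{k+1}^+ .\tag{5.6}$$
Next, $QD_{k+1}\ge-e(\tilde t)$, and therefore
$$|U(t_{k+1})-U(\tilde t)|\le\tfrac12Q|D_{k+1}|\le QD_{k+1}^++\tfrac12e(\tilde t).$$
By (5.3), $e(\tilde t)\le4V/N+|U(\tilde t)-u|$. Take the conditional expectation of the last display given $\mathcal F_k$, insert this bound, and use the triangle inequality. We obtain
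$$\tfrac12E|U(\tilde t)-u|\le E|\bar U_{k+1}-u|+EQD_{k+1}^++8\rho/N.$$
The number of $k$ with $N/2\le k<N$ lies between $N/3$ and $N/2$. Summing over them and using (5.2), (5.5) and (5.6), we get
$$R_N+2R_N^*\ge\tfrac162^{-19}\delta\kappa^3N/\rho^2-4\rho/N.$$
The last assertion of Lemma 4.1 completes the proof. ∎

THEOREM 5.2. (a) *If $\rho_N=o(N)$ and $\phi$ has no corner, every ERM over $\mathcal T$ is safe.*

(b) *If $\rho_N=O(N^{1/2})$ and $\phi$ has a corner, then against every ERM over $\mathcal T$ Nature has a strategy with $\liminf R_N>0$.*

PROOF. Part (b) follows from Theorem 5.1. Part (a) adapts the classical argument for a smooth envelope. Let $\epsilon_\theta$ be the $\theta$th unit vector, and put
$$\omega_{s\theta}(z)=s^{-1}\{2\phi(z)-\phi(z+s\epsilon_\theta)-\phi(z-s\epsilon_\theta)\}.$$
Fix $\gamma>0$ and consider the compact set $\{z\ge0:\sum z_j\le1,\ z_\theta\ge\gamma\}$. On this set $\partial\phi/\partial z_\theta$ exists. This follows from homogeneity and the absence of a corner with $\xi=z/\sum z_j$ and $\eta=\xi_\theta(\epsilon_\theta-\xi)/2$. By concavity and Dini's theorem, $\omega_{s\theta}\downarrow0$ uniformly on the set as $s\downarrow0$. Let $\omega_s$ be the largest of these $m$ suprema.

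Put $z=kp_k$, $\theta=\theta_{k+1}$ and $l=sN\ge1$. Since $(z,r(t_{k+1}))\le\phi(z)+2V^*$,
$$\phi(z\pm l\epsilon_\theta)\le\phi(z)+2V^*\pm l\,r_\theta(t_{k+1}).$$
So $r_\theta(t_{k+1})$ is within $2V^*/l$ of the interval with endpoints
$$\{\phi(z+l\epsilon_\theta)-\phi(z)\}/l\quad\text{and}\quad\{\phi(z)-\phi(z-l\epsilon_\theta)\}/l.$$
This interval has length $\omega_{s\theta}(z/N)$, and by concavity it contains $\phi(z+\epsilon_\theta)-\phi(z)$. These increments lie in $[0,1]$ and sum to $N\phi(p_N)$. At most $m(\gamma N+1)$ stages have $z_\theta<\gamma N$. Hence, for every $\sigma$,
$$E|W_N-\phi(p_N)|\le N^{-1/2}+\omega_s+4m\rho_N/(sN)+m(\gamma+1/N).$$
Let $N\to\infty$, then $s\to0$, then $\gamma\to0$. ∎

THEOREM 5.3. *In the discrete case, $\mathbf t^*$ is safe if the Bayes envelope is affine on the set of priors. Otherwise, however ties are resolved, Nature has a strategy with $\liminf R_N>0$.*

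PROOF. Put $\varepsilon_N=\sum_{\theta,x}\min\{2f_\theta(x),(f_\theta(x)/N)^{1/2}\}$, which tends to zero by dominated convergence. Bounding the deviation of each count separately gives $\rho_N\le N^{1/2}+N\varepsilon_N$. So Theorem 5.2(a) proves the first assertion. Likewise, the last term of (4.1) has mean at most $\varepsilon_N$, and $\bar\gamma_N=0$. Hence $R_N=EB_N+o(1)$.

Now $\phi=\sum_x\phi_x$, where $\phi_x(\xi)=\min_d\sum_\theta\xi_\theta L(\theta,d)f_\theta(x)$. If $\phi$ is not affine, some $\phi_{x_0}$ is not affine. Being piecewise linear, it has a corner. Let $\mathcal T'$ consist of the $n$ rules that take action 1 off $x_0$. Its envelope is $\phi_{x_0}$ plus a linear function. The rules in $\mathcal T'$ that agree with $t_k$ at $x_0$ form an ERM over $\mathcal T'$. By (4.3), the hindsight regret of this ERM is $N^{-1}E\sum_kb_k(x_0)\le EB_N$. Theorem 5.1 applied to $\mathcal T'$ gives a strategy with $\liminf EB_N>0$. ∎

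**6. The case of two identical distributions.** In this section $m=n=2$, $L(\theta,d)=[\theta\ne d]$, and $P_1=P_2=P$. The observations are thus i.i.d. whatever Nature does. We assume that $\mathcal T$ contains both constant rules. Then $\phi(\xi)=\min(\xi_1,\xi_2)$, which has a corner of size $\frac14$.

THEOREM 6.1. *There are absolute constants $c,C>0$ such that, under the assumptions of this section, every ERM satisfies the following.*

(a) *$\sup_\sigma R_N^*\ge cN^{-1/3}$ for all $N\ge2$.*

(b) *If $\mathcal T$ has finite VC dimension $v$, some strategy of Nature gives $\liminf R_N\ge c/v$.*

(c) *If $\mathcal T$ consists of all rules constant on each of $v$ cells of probability $1/v$, then $\limsup_N\sup_\sigma R_N\le4/v$, and for $N\ge2$,*
$$\sup_\sigma R_N^*\le C\{(v/N)^{1/2}+v^{-1}\log N\}.$$

The class in (c) has dimension $v$, so the order in (b) is exact. Taking $v$ of order $N^{1/3}(\log N)^{2/3}$ shows that (a) is exact up to a factor of order $(\log N)^{1/3}$.

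PROOF. Part (b) follows from Theorem 5.1. For (a), code the actions as $\pm1$ and put $\Gamma=E\sup_t\sum_{i\le N}y_it(X_i)$, where the $y_i$ are independent fair signs. If Nature tosses a fair coin, then $R_N^*=\Gamma/(2N)$.

Because of the constant rules, the supremum is nonnegative and $\Gamma\ge E|\sum y_i|\ge(N/3)^{1/2}$. Symmetrization of $\ell_t-\frac12$ gives, for every prior,
$$E\Delta_N\le E\sup_t\Big|\sum y_it(X_i)\Big|\le2\Gamma.$$
So $\rho_N\le4\Gamma\le8N\bar R$, where $\bar R=\sup_\sigma R_N^*$. Theorem 5.1 now gives $\bar R\ge2^{-36}/(N\bar R^2)-48\bar R$, which proves (a).

For (c), call a cell tied if it holds equally many observations from the two states. The quantity $\ell_{t_{k+1}}(Z_{k+1})-(S_{k+1}-S_k)$ is at most one, and it vanishes unless $X_{k+1}$ falls in a tied cell. Use one list for each state. Let $\tau_k$ be the greatest number of tied cells produced by $a$ entries of one list and $k-a$ of the other, $0\le a\le k$. Then
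$$NR_N^*\le1+v^{-1}\sum_{k=1}^{N-1}E\tau_k .$$
With Poisson sample sizes of means $a$ and $k-a$, the cells are independent. By Lemma 4.3, each is tied with probability at most $\pi=C(v/k)^{1/2}$. Returning to fixed sizes and summing over $a$, we get
$$P\{\tau_k\ge j\}\le9k(k+1)(ev\pi/j)^j .$$
For $j=5$ and fixed $v$, this tends to zero. With Lemma 4.1, that proves the first bound. For $j=\lceil2ev\pi+3\log_2N\rceil$ it is at most $18/N$, which proves the second. ∎

Let $\lambda=0.6243\ldots$ be the Golomb–Dickman constant. It is the limiting mean proportion of a random permutation lying in its longest cycle [14], or equivalently the mean of the largest part of the Poisson–Dirichlet law with parameter 1.

THEOREM 6.2. *Let $P$ be uniform on $[0,1]$. Let $\mathcal T$ consist of the rules that decide 1 exactly when $x\le c$, for $0\le c\le1$. For every nonrandomized ERM,*
$$\lim_{N\to\infty}\sup_\sigma R_N=\lambda/2 .$$

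PROOF. (i) *Concave majorants.* Let $Y$ be a positive multiple of a Brownian bridge and $\hat Y$ its least concave majorant. The maximal intervals on which $\hat Y$ is linear are its faces. Almost surely $Y<\hat Y$ in the interior of every face, and the ranked lengths of the faces have the Poisson–Dirichlet law with parameter 1. These facts are proved in [12] for Brownian motion among other processes, and adding a linear function does not affect them. So the greatest face length $\Lambda(Y)$ has mean $\lambda$.

For a bounded function $F$ on $[0,1]$, let $C_\gamma(F,z)$ be the set of $c$ at which $zc+F(c)$ is within $\gamma$ of its supremum. In the supremum norm,
$$C_\gamma(F,z)\subset C_{\gamma+2\|F-F'\|}(F',z).\tag{6.1}$$
Put $C_\gamma(F)=\bigcup_zC_\gamma(F,z)$ and $\Lambda_\gamma^+(F)=\sup_z\operatorname{diam}C_\gamma(F,z)$. Let $\Lambda_\gamma^-(F)$ be the greatest length of an open subinterval of $[0,1]$ missing $C_\gamma(F)$. Almost surely,
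$$\lim_{\gamma\downarrow0}\Lambda_\gamma^+(Y)\le\Lambda(Y)\le\lim_{\gamma\downarrow0}\Lambda_\gamma^-(Y).\tag{6.2}$$
The first inequality follows by compactness, since the diameter is uniformly small for large $|z|$ and two points of $C_0(Y,z)$ lie in one face. The second holds because $C_\gamma(Y)\subset\{\hat Y-Y\le\gamma\}$.

(ii) *Approximation.* Put $y_k=1$ or $-1$ as $\theta_k=1$ or $2$, and let
$$s_k=\sum_{i\le k}y_i,\qquad F_k(c)=N^{-1/2}\sum_{i\le k}y_i\{[X_i\le c]-c\}.$$
The threshold $c_k$ used at stage $k$ belongs to $C_0(F_{k-1},N^{-1/2}s_{k-1})$. Its conditional risk is $\frac12+y_k(\frac12-c_k)$, while $N\phi(p_N)=(N-|s_N|)/2$. With $\chi_k=[s_{k-1}+s_k>0]$, it follows that $R_N=E\Psi_N$, where
$$N\Psi_N=\sum_{k\le N}y_k(\tfrac12-c_k)+\tfrac12|s_N|=\sum_{k\le N}y_k(\chi_k-c_k).\tag{6.3}$$

Use one list for each state. The sequential empirical process converges weakly to a Kiefer process ([15], Section 2.12). By Skorokhod's representation, we may choose the lists for each $N$ so that their two processes converge uniformly, almost surely, to independent Kiefer processes $Y^1,Y^2$. Put $Y_\tau=Y^1(\tau/2,\cdot)-Y^2(\tau/2,\cdot)$, which is $\tau^{1/2}$ times a Brownian bridge.

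There is a finite random $\Gamma$ bounding all $\|F_k\|$, for all $k\le N$, all $N$ and all plays of Nature. Fix $0<\varepsilon<\frac12$ and put $A=2\Gamma/\varepsilon$. Comparison with the thresholds 1 and 0 shows that
$$c_k>1-\varepsilon\ \text{ if }s_{k-1}>AN^{1/2},\qquad c_k<\varepsilon\ \text{ if }s_{k-1}<-AN^{1/2}.\tag{6.4}$$

Divide $[0,1)$ into $J$ equal intervals, and group the stages into blocks according to the interval containing $(k-1)/N$. Let $\mathcal E_J$ be the event that $\|Y_\tau-Y_{\tau'}\|<\varepsilon/4$ whenever $|\tau-\tau'|\le1/J$. Then $P(\mathcal E_J)\to1$. On $\mathcal E_J$, for all large $N$ and simultaneously for all plays,
$$\|F_{k-1}-Y_\tau\|\le\varepsilon/2\tag{6.5}$$
whenever $|s_{k-1}|\le AN^{1/2}+1$ and $\tau$ lies in the interval of stage $k$.

(iii) *Upper bound.* At stage $k$ the walk $s$ crosses the edge with midpoint $(s_{k-1}+s_k)/2$. Call the edge central if this midpoint is at most $AN^{1/2}+\frac12$ in absolute value. By (6.4), each crossing of a noncentral edge contributes at most $\varepsilon$ to the last sum in (6.3).

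Crossings of one edge alternate in direction. Within each block we may therefore pair opposite crossings of each central edge, leaving $O(N^{1/2})$ crossings unpaired. A pair contributes the difference of its two thresholds. By (6.1) and (6.5), for large $N$ both thresholds lie in $C_{2\varepsilon}(Y_\tau,z)$, where $z$ is $N^{-1/2}$ times the midpoint. There are at most half as many pairs as stages in the block. So on $\mathcal E_J$, for any sequence of strategies,
$$\limsup\Psi_N\le\varepsilon+\tfrac12\int_0^1\Lambda_{2\varepsilon}^+(Y_\tau)\,d\tau .$$

(iv) *Lower bound.* At the start of each block, Nature looks at the current function $F=F_{k-1}$. It chooses $u\in[\varepsilon,1-\varepsilon]$ as far as possible from $C_{2\varepsilon}(F)$. During the block it plays $y_k=-1$ if $c_k>u$, and $y_k=1$ otherwise. This is permitted because $c_k$ is determined by the past.

By (6.4), $|s_k|\le AN^{1/2}+1$ throughout. On $\mathcal E_J$ and for large $N$, (6.1) and (6.5) give $c_k\in C_{2\varepsilon}(F)\subset C_{3\varepsilon}(Y_\tau)$. Hence
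$$y_k(u-c_k)=|u-c_k|\ge\tfrac12\Lambda_{3\varepsilon}^-(Y_\tau)-\varepsilon .$$
The sum of $y_k(\frac12-u)$ over a block is $O(N^{1/2})$. By the first expression in (6.3), on $\mathcal E_J$,
$$\liminf\Psi_N\ge\tfrac12\int_0^1\Lambda_{3\varepsilon}^-(Y_\tau)\,d\tau-\varepsilon .$$

Since $|\Psi_N|\le1$, Fatou's lemma applies in (iii) and (iv). Let $J\to\infty$ and then $\varepsilon\to0$, and use (6.2). ∎

**7. The continuous case.** The normal approximation in [16] treats the observations from one state as independent given those from the others. This fails when Nature adapts. We use instead the fact that Nature has only $m$ moves, which are too few to hold $m+1$ separate points near a tie.

THEOREM 7.1. *Consider $\mathbf t^*$ in the continuous case, with any treatment of ties.*

(a) *If $kh_k^q\to\infty$, then $\mathbf t^*$ is safe.*

(b) *If $\sum_kk^{-2}h_k^{-q}<\infty$, then*
$$\sup_\sigma E\sup_{j\ge N}|W_j-\phi(p_j)|\to0 .$$
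*In particular, $W_N-\phi(p_N)\to0$ almost surely under every strategy of Nature.*

The condition $kh_k^{4q}\to\infty$ of [16] implies the condition in (b). Thus (b) also supplies, in the continuous case, the strong convergence that was not obtained there.

PROOF. Put $H_k=h_k^{-q}$ and $H_0=0$. By monotonicity, $H_l/l\le2\sum_{l\le k<2l}H_k/k^2$, so $H_N/N\to0$ in both cases. Call a sequence $Y_N$ *negligible* if $\sup_\sigma E|Y_N|\to0$ in case (a), or $\sup_\sigma E\sup_{j\ge N}|Y_j|\to0$ in case (b). Conditional moments at stage $k$ are taken given $(\mathcal F_{k-1},\theta_k,t_k)$.

We use two facts. First, an average $Y_N$ of martingale differences with conditional variances at most $CH_k$ is negligible. Indeed $EY_N^2\le CH_N/N$, and Doob's inequality on dyadic ranges gives
$$E\sup_{j\ge N}Y_j^2\le16C\sum_{i\ge1}\frac{H_{2^iN}}{2^iN}\le32C\sum_{k\ge N}\frac{H_k}{k^2}.$$
Second, if $Y_N(x)$ is negligible for a.e. $x$ and is dominated by a fixed integrable function, its integral is negligible. This is dominated convergence along an arbitrary sequence of strategies.

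At each continuity point of $f_\theta$ we have, by Lemmas 6.1 and 6.2 of [16],
$$g_{k\theta}(x)\to f_\theta(x),\qquad H_k^{-1}E_\theta g_k^2(X,x)\to f_\theta(x)\int K^2.\tag{7.1}$$
Scheffé's theorem gives $\gamma_k\to0$. For distinct continuity points $x,x'$, the tail condition on $K$ gives, uniformly in $X$,
$$g_k(X,x)g_k(X,x')\le o(1)\{g_k(X,x)+g_k(X,x')\}.\tag{7.2}$$

(i) *The right side of (4.1) is negligible.* Only its last term needs attention. We have $\int M_{N\theta}\,dx=0$, and the negative part of $M_{N\theta}$ is at most $\sum_{k\le N}g_{k\theta}$. Hence
$$N^{-1}\int|M_{N\theta}|\,dx\le2\int\min\{|M_{N\theta}|/N,f_\theta\}\,dx+2\bar\gamma_N .$$
This is negligible by (7.1) and the two facts.

(ii) *Reduction to $m+1$ points.* It remains to treat $B_N$. Fix $d,d'$ and write $T_k=T_k^{dd'}$. The variable $\int_{T_k}g_k(X_k,x)\,dx$ lies in $[0,1]$ and has conditional mean at most $P_{\theta_k}(T_k)+\gamma_k$. By (4.2), it suffices to show that
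$$N^{-1}\sum_{k\le N}[\theta_k=\theta]P_\theta(T_k)$$
is negligible for each $\theta$ with $L_\theta^{dd'}\ne0$. By Jensen's inequality, its $(m+1)$th power is at most the integral of $N^{-1}\sum_{k\le N}I_k$ with respect to $P_\theta^{m+1}$, where
$$I_k=[\theta_k=\theta]\,[x_0,\dots,x_m\in T_k].$$
So it is enough to prove that $N^{-1}\sum I_k$ is negligible for fixed distinct points $x_i$ at which all the densities are continuous and $f_\theta>0$.

(iii) *A combination that Nature cannot steer.* Choose $a_0,\dots,a_m$ with $\sum|a_i|=1$ and $\sum_ia_if_j(x_i)=0$ for all $m$ states $j$. Put
$$\zeta_k=L_{\theta_k}^{dd'}\sum_ia_ig_k(X_k,x_i),\qquad Y_k=\sum_{j\le k}\zeta_j=\sum_ia_i\{G_{kd}(x_i)-G_{kd'}(x_i)\}.$$
By (7.1), the conditional mean of $\zeta_k$ tends to zero uniformly, and its conditional second moment is at most $CH_k$. Also $|\zeta_k|\le\|K\|_\infty H_k$, and $I_k=1$ implies $|Y_{k-1}|\le\|K\|_\infty H_k$.

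We now use a smoothed form of Tanaka's formula. The function $\psi_k(y)=(y^2+H_k^2)^{1/2}$ is convex and nondecreasing in $k$, and $|\psi_k'|\le1$. For some $c>0$ depending only on $K$, we have $\psi_k''\ge2c/H_k$ on $|y|\le2\|K\|_\infty H_k$. Thus
$$\psi_k(Y_k)\ge\psi_{k-1}(Y_{k-1})+\psi_k'(Y_{k-1})\zeta_k+cI_k\zeta_k^2/H_k .$$
Summation gives
$$\frac cN\sum_{k\le N}\frac{I_k\zeta_k^2}{H_k}\le\frac{|Y_N|+H_N}N-\frac1N\sum_{k\le N}\psi_k'(Y_{k-1})\zeta_k .$$
The right side is negligible by the first fact. The conditional variance of $\zeta_k^2/H_k$ is $O(H_k)$, so the left side stays negligible when $\zeta_k^2/H_k$ is replaced by its conditional mean. When $\theta_k=\theta$, this mean is nonrandom. By (7.1) and (7.2) it tends to
$$(L_\theta^{dd'})^2\sum_ia_i^2f_\theta(x_i)\int K^2>0 .$$
Hence $N^{-1}\sum I_k$ is negligible. ∎

For a rate we work on the torus $\mathbb R^q/\mathbb Z^q$, to avoid boundary effects. We keep (3.1), representing $x-u$ in $[-\frac12,\frac12)^q$. Fix $\beta>0$. Let $K$ be bounded, possibly signed, and supported in $[-\frac12,\frac12]^q$, with
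$$\int K=1,\qquad\int u^jK(u)\,du=0\quad(1\le|j|<\beta),\qquad\int_{u_1<s-1/2}K^2\,du\ge c_Ks\quad(0<s\le1)\tag{7.3}$$
for some $c_K>0$. The last condition says that $K$ does not taper off at one face of its support. The uniform kernel satisfies (7.3) for $\beta\le2$. For any $\beta$, so does a suitable linear combination of uniform densities on concentric cubes. Take
$$h_k=\tfrac142^{-j/(2\beta+q)}\quad\text{for }2^j\le k<2^{j+1}.\tag{7.4}$$

LEMMA 7.1. *Let $K$ satisfy (7.3), $A\ge\|K\|_\infty$ and $0<h\le\frac14$. Let $X_1,\dots,X_a$ be i.i.d. on the torus with density $f\ge b_0>0$. For any fixed measurable $\psi$, the set*
$$T=\Big\{x:\Big|\psi(x)+\sum_{i\le a}K((x-X_i)/h)\Big|\le A\Big\}$$
*satisfies*
$$P\{\mu(T)>C(ah^q)^{-1/2}\}\le6a^{1/2}e^{-1/h},$$
*where $C$ depends only on $c_K$, $b_0$ and $A$.*

PROOF. Replace the sample by a Poisson process of intensity $af$. It then suffices to obtain the bound $2e^{-1/h}$. Fix $x$, and let $x(s)$ be its translate by $s$ in the first coordinate.

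Take $0=s_0<s_1<\dots<s_l<\frac12$. Whether $x(s_i)\in T$ depends only on the points in the cube of side $h$ centered at $x(s_i)$. The leading slab of this cube, of thickness $\min(h,s_i-s_{i-1})$, is disjoint from the earlier cubes. No wrapping occurs, since $\frac12+h<1$. Condition on the process outside the slab. By Lemma 4.3 and (7.3), the conditional probability that $x(s_i)\in T$ is at most $\pi(s_i-s_{i-1})$, where
$$\pi(s)=C_1(ah^q)^{-1/2}\{1+(h/s)^{1/2}\}.$$
By induction,
$$P\{x(s_1),\dots,x(s_l)\in T\}\le\prod_{i\le l}\pi(s_i-s_{i-1}).$$

Put $\tau_x=\int_0^{1/2}[x(s)\in T]\,ds$ and $z=(ah^q)^{1/2}/(6C_1h)$. Then $z\int_0^\infty e^{-s/h}\pi(s)\,ds\le\frac12$. Expand the exponential in ordered integrals, as in Kac's moment formula, and insert the factor $e^{(1-s_l)/h}\ge1$. This gives
$$Ee^{z\tau_x}\le e^{1/h}\sum_{l\ge0}\Big(z\int_0^\infty e^{-s/h}\pi(s)\,ds\Big)^l\le2e^{1/h}.$$
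Since $\int\tau_x\,dx=\mu(T)/2$, Jensen's inequality gives the same bound for $Ee^{z\mu(T)/2}$. By Markov's inequality, $P\{\mu(T)>4/(zh)\}\le2e^{-1/h}$. ∎

THEOREM 7.2. *On the torus, let each $f_\theta$ be at least $b_0>0$ and have $\beta$-Hölder norm at most $b_1$. Let $\mathbf t^*$ use a kernel satisfying (7.3), the bandwidths (7.4), and any treatment of ties. Then*
$$\sup_\sigma E|W_N-\phi(p_N)|\le CN^{-\beta/(2\beta+q)},$$
*where $C$ depends only on $L,K,\beta,q,b_0,b_1$.*

PROOF. Taylor's formula gives $\gamma_k\le Ch_k^\beta$. Orthogonality of martingale differences gives $EM_{N\theta}^2(x)\le CNh_N^{-q}$. So the right side of (4.1) has mean of the stated order. Since $E_\theta|g_k(X,x)|\le b_1\int|K|$, (4.2) yields
$$NEB_N\le C\sum_{d<d'}E\sum_{k\le N}[L_{\theta_k}^{dd'}\ne0]\,\mu(T_k^{dd'}).\tag{7.5}$$

Consider the $l=2^j$ stages with $l\le k<2l$, which share a bandwidth $h$. Condition on the earlier history and take a fresh list for each state. The set $T_k^{dd'}$ is then determined by the lists and the numbers $(a_1,\dots,a_m)$ of entries used. There are at most $l^m$ such vectors.

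Fix one vector, and fix $\theta$ with $L_\theta^{dd'}\ne0$ and $a_\theta\ge1$. Given the other lists, the corresponding set is contained in one of the form in Lemma 7.1, with $a=a_\theta$ and $A=\|K\|_\infty/\delta$. Outside an event of probability at most $Cl^{m+1}e^{-1/h}$, its measure is therefore at most $C(a_\theta h^q)^{-1/2}$, simultaneously for all these vectors, states and pairs of actions.

Each play of $\theta$ increases $a_\theta$ by one. So, whatever Nature does, these stages contribute to (7.5) at most
$$C\Big\{1+\sum_{a=1}^l(ah^q)^{-1/2}+l^{m+2}e^{-1/h}\Big\}\le C'(l/h^q)^{1/2}.$$
The last inequality holds because $1/h$ grows as a power of $l$. Summing over $2^j\le N$ gives $EB_N\le C(Nh_N^q)^{-1/2}$, which has the stated order. ∎

**8. Final remarks.** The exponent in Theorem 7.2 is the usual minimax exponent for classification from i.i.d. data of smoothness $\beta$ [17]. It is instructive to compare an ERM designed for the same accuracy. Take two states, zero-one loss and $\beta>q$. Let the class, which may depend on $N$, contain the constants and have $\rho_N/N=O(N^{-\beta/(2\beta+q)})$ when both densities are uniform. For these densities Theorem 5.1 gives, for large $N$,
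$$\sup_\sigma R_N\ge cN^{-q/(2\beta+q)} .$$
As $\beta$ increases, the exponent of the kernel procedure tends to $\frac12$, while that of such an ERM tends to zero.

The kernel procedure also minimizes an empirical loss, namely the sum of $\int L(\theta_i,t(x))g_i(X_i,x)\,dx$. Theorem 5.1 does not apply to it, because two rules can differ arbitrarily little in this smoothed loss. Step (ii) of that proof needs each change of minimizer to gain at least $\delta$ on the new observation.

We have not closed the logarithmic gap in Theorem 6.1, nor evaluated the limit in Theorem 6.2 when ties are randomized. We also do not know whether Theorem 7.2 holds without the last condition in (7.3). Theorem 7.1 does not require it.

## REFERENCES

[1] Baby, D., Garg, S., Yen, T., Balakrishnan, S., Lipton, Z. C. and Wang, Y.-X. (2023). Online label shift: optimal dynamic regret meets practical algorithms. arXiv:2305.19570.

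[2] Blanchard, M. (2024). Agnostic smoothed online learning without knowledge of the base measure. arXiv:2410.05124.

[3] Block, A., Rakhlin, A. and Shetty, A. (2024). On the performance of empirical risk minimization with smoothed data. arXiv:2402.14987.

[4] Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *J. Mach. Learn. Res.* **2** 499–526.

[5] Buzaglo, G. and Hazan, E. (2026). Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760.

[6] Chen, X. and Yu, Y. (2026). Agnostic smoothed online regression with adversarial responses. arXiv:2609.32478.

[7] Esseen, C. G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrscheinlichkeitstheorie und Verw. Gebiete* **5** 210–216.

[8] Hannan, J. (1957). Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games* **3** 97–139.

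[9] Hutter, M. and Poland, J. (2005). Adaptive online prediction by following the perturbed leader. *J. Mach. Learn. Res.* **6** 639–660.

[10] Jílovec, S. (1970). On the uniform almost sure convergence of losses for the repetition of a statistical decision problem. *Kybernetika* **6**, no. 4.

[11] Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms.* Cambridge Univ. Press.

[12] Pitman, J. and Uribe Bravo, G. (2012). The convex minorant of a Lévy process. *Ann. Probab.* **40** 1636–1674.

[13] Samuel, E. (1963). Asymptotic solutions of the sequential compound decision problem. *Ann. Math. Statist.* **34** 1079–1094.

[14] Shepp, L. A. and Lloyd, S. P. (1966). Ordered cycle lengths in a random permutation. *Trans. Amer. Math. Soc.* **121** 340–357.

[15] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

[16] Van Ryzin, J. (1966). Repetitive play in finite statistical games with unknown distributions. *Ann. Math. Statist.* **37** 976–994.

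[17] Yang, Y. (1999). Minimax nonparametric classification. I. Rates of convergence. *IEEE Trans. Inform. Theory* **45** 2271–2284.
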